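\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\CR}{\operatorname{CR}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gX}{\mathcal{X}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\title{A Short Proof of the Trade-off between Cumulative and Simple Regret
in the Sequential Task Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data from one bandit task are used to choose a fixed policy for a
second, the learner is judged by its cumulative regret (CR) in the first task
and its simple regret (SR) in the second. The main theorem of Xu, Zhang and
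Murphy states that a change of policy class or of reward mapping between the
tasks can force $\E[\SR]\sqrt{\E[\CR]}=\Omega(1)$ for every algorithm.

We prove this theorem with a median and the Cauchy--Schwarz inequality. One
construction with bounded rewards covers both kinds of change and every horizon,
and gives an explicit constant. No information-theoretic inequality is needed.
The proof bounds both regrets on the same instance, which the theorem requires
and the original argument does not establish.
\end{abstract}

\section{Introduction}

An algorithm with small cumulative regret rarely plays arms that it knows to be
poor. It therefore learns little about them, and this becomes costly if a later
task makes those arms competitive. \citet{xu2024} formalize the difficulty with
two tasks that share an unknown outcome distribution.
\begin{enumerate}
\item Task one: The agent learns online for $T$ steps, with policy class
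$\Pi^{(1)}$ and reward mapping $f^{(1)}$, and incurs cumulative regret $\CR$.
\item Task two: The agent commits to one policy from a class $\Pi^{(2)}$, which
is scored by a reward mapping $f^{(2)}$, and incurs simple regret $\SR$.
\end{enumerate}
For identical tasks, the trade-off between these objectives is studied by
\citet{krishnamurthy2023}. Theorem~1 of \citet{xu2024} states that changing
either the policy class or the reward mapping can force
\begin{equation}\label{eq:target}
\inf_{\text{Algorithm}}\ \sup_{\text{Instance}}\
\E[\SR]\sqrt{\E[\CR]}=\Omega(1).
\end{equation}

\paragraph{Earlier arguments.}
The proof in \citet{xu2024} follows \citet{simchi2023}, who consider estimation
error in place of simple regret. For each kind of change it builds a pair of
instances and applies the Bretagnolle--Huber inequality. It then decomposes the
KL divergence of the adaptive history and tunes the perturbation to the
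algorithm's worst-case cumulative regret.

Two later works prove related bounds. \citet{jiang2026} give minimax rates for
the \emph{sum} of the regrets of the two phases under a reward shift, but a lower
bound on a sum does not bound a product. \citet{ma2026} bound the product of root
regret and confidence-interval length, using the KL chain rule and Pinsker's
inequality. There the coverage requirement forces a long interval at the
unperturbed instance itself. Simple regret carries no such requirement, so
(\ref{eq:target}) calls for moving both factors to a perturbed instance.

\paragraph{Main contribution.}
We give an elementary, self-contained proof of (\ref{eq:target}) for both kinds
of change at once. The idea is to tune the perturbation to the \emph{median} $m$
of the number of costly pulls under a reference instance. Half of the time there
are at least $m$ such pulls, which gives cumulative regret of order $m$. Half of
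the time there are at most $m$, which gives simple regret of order $1/\sqrt m$.
Both events are decided by the first $m$ samples, so we only have to compare $m$
fair coins with $m$ slightly biased coins.

The comparison itself is a known tool. Changing measure on the event that an arm
is seldom pulled goes back to \citet{lai1985} and \citet{mannor2004}, and a
general second-moment version for the first $m$ samples appears in
\citet[Proposition~7 and Lemma~8]{huang2026}. We prove the case we need in two
lines. What we add is the choice of the median, which lets this one inequality
bound both regrets.

\section{Problem Setup}

\paragraph{Notations.}
The context space $\gX$ is discrete, with a fixed context distribution $P_X$.
The arm set $\gA$ is finite, with $|\gA|\ge2$. A policy $\pi$ assigns to each
context $x$ a distribution $\pi(\cdot\mid x)$ on $\gA$, and $\Pi$ is the set of
all policies.

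\paragraph{Two-task contextual bandits.}
We use the model of \citet{xu2024}. At step $t=1,\dots,T$ the agent selects
$\pi_t\in\Pi^{(1)}$. A fresh context $X_t\sim P_X$, an arm
$A_t\sim\pi_t(\cdot\mid X_t)$ and an outcome $Y_t\sim P(X_t,A_t)$ are then drawn
and observed. After step $T$ the agent outputs $\hat\pi\in\Pi^{(2)}$. We write
$R^{(i)}_\pi$ for the mean of $f^{(i)}(Y)$ in one step played with policy $\pi$.

\begin{defn}[Cumulative and simple regret]
\[
\CR=\sum_{t=1}^T\Big(\max_{\pi\in\Pi^{(1)}}R^{(1)}_\pi-R^{(1)}_{\pi_t}\Big),
\qquad
\SR=\max_{\pi\in\Pi^{(2)}}R^{(2)}_\pi-R^{(2)}_{\hat\pi}.
\]
\end{defn}

\section{Minimax Lower Bound}

\paragraph{Problem instance.}
An instance is an outcome distribution $P$. Everything else, including $T$,
$P_X$ and the description of both tasks, may be known to the agent from the
start.

\begin{defn}[Learning algorithm]
A learning algorithm computes each $\pi_t$ from the observations before step $t$,
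and $\hat\pi$ from all $T$ observations. It may be randomized. The set of these
algorithms is $\gL$.
\end{defn}

\begin{thm}\label{thm:main}
Consider either of the following cases.
\begin{enumerate}
\item[(i)] $\Pi^{(1)}$ consists of the context-independent policies,
$\Pi^{(2)}=\Pi$, and $f^{(1)}(y)=f^{(2)}(y)=y$. Let $C\subset\gX$ be any set with
$p:=P_X(C)\in(0,1/2]$.
\item[(ii)] $\Pi^{(1)}=\Pi^{(2)}=\Pi$, $f^{(1)}(y)=-|y|$ and $f^{(2)}(y)=y$. Let
$C=\gX$ and $p=1$.
\end{enumerate}
There is an instance set $\gP$, with outcomes in $\{-1,0,1\}$, such that for
every $T\ge1$,
\[
\inf_{L\in\gL}\ \sup_{P\in\gP}\ \E[\SR]\sqrt{\E[\CR]}\ \ge\ \frac{p}{200}.
\]
\end{thm}

\paragraph{Discussion.}
Cases (i) and (ii) give the two assertions of Theorem~1 in \citet{xu2024}. A set
$C$ as in (i) exists unless $P_X$ is a point mass, in which case the two tasks
coincide. For the two equally likely contexts used in that paper, the constant is
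$1/400$. The bound passes to every larger instance set, and
Remark~\ref{rmk:gauss} shows that it also holds with Gaussian outcomes.

Two points in the original argument need repair. First, in both instance sets
tabulated there, the arm $a_1$ is always optimal in task one. An algorithm that
plays only $a_1$ has $\CR=0$, so the minimax product over those sets is zero. We
therefore let the identity of the costly arms vary. (Several base instances serve
a similar purpose in \citealp[Theorem~2]{ma2026}.) Second, that argument bounds
the worst-case simple regret and then applies the bound at the instance that
maximizes cumulative regret, although the two worst cases may differ. Our proof
exhibits one instance on which both regrets are large.

\subsection{Lower bound construction}\label{sec:construction}

As in \citet{xu2024}, some arms are costly in task one and yet must be sampled to
solve task two. For a nonempty proper subset $B\subset\gA$ and
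$\theta\in[-1/2,1/2]$, let $P_{B,\theta}$ be the instance in
Table~\ref{tab:instance}, and let $\gP$ be the set of all these instances. Write
$N$ for the number of steps $t\le T$ with $A_t\in B$.

\begin{table}[ht]
\centering
\caption{Outcomes under $P_{B,\theta}$}\label{tab:instance}
\smallskip
\begin{tabular}{c|c|c}
 & $x\in C$ & $x\notin C$\\ \hline
$a\in B$ & $\pm1$ with probabilities $(1\pm\theta)/2$ & $-1$\\
$a\notin B$ & $0$ & $0$
\end{tabular}
\end{table}

\paragraph{Task one: pulls of $B$ are costly.}
Arms outside $B$ earn $0$. In case (i) the arm is independent of the current
context, so a pull of $B$ earns $p\theta-(1-p)\le-1/4$ on average. In case (ii)
it earns $-1$. In both cases the best policy in $\Pi^{(1)}$ has value $0$, and
\begin{equation}\label{eq:CR}
\E[\CR]\ \ge\ \E[N]/4 .
\end{equation}

\paragraph{Task two: the sign of $\theta$ matters.}
Draw a test context from $P_X(\cdot\mid C)$ and let $\hat A$ be an arm sampled by
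$\hat\pi$ in that context. Call an arm \emph{wrong} if it lies in $B$ and
$\theta<0$, or lies outside $B$ and $\theta>0$. Since $\Pi^{(2)}=\Pi$, the best
policy plays a best arm in every context, so each context contributes a
nonnegative amount to $\SR$. On $C$ a wrong arm loses $|\theta|$. Hence
\begin{equation}\label{eq:SR}
\E[\SR]\ \ge\ p\,|\theta|\ \sP(\hat A\text{ is wrong}).
\end{equation}

Appendix~\ref{app:main} completes the proof by choosing $B$ and $\theta$.

\section{Optimal Level of Exploration}

The next result is not used in the lower bound. It shows that
Theorem~\ref{thm:main} describes the trade-off on $\gP$ at every level of
exploration, up to a factor depending only on $p$.

\begin{prop}\label{prop:upper}
In either case of Theorem~\ref{thm:main}, for every integer $1\le n<T$ some
algorithm has $\E[\CR]\le n$ and $\E[\SR]\le1/\sqrt n$ on every instance in
$\gP$.
\end{prop}

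\section{Discussion}

The KL approach measures information by the expected number of costly pulls. That
expectation can be dominated by rare runs, so it can change sharply under a small
perturbation of the instance. The two events that define a median have constant
probability and depend on a fixed number of samples, so they survive the
perturbation. This is why the proof needs no divergence calculation for the
adaptive history.

\paragraph{Limitations.}
We have not optimized the constant. Like the original theorem, our bound does not
grow with $|\gX|$ or $|\gA|$. We do not treat the further results of
\citet{xu2024} on shifts in $P$ and on nonlinear tasks.

\begin{thebibliography}{9}

\bibitem[Huang et~al.(2026)]{huang2026}
Huang, R., Lyu, Z., Zhu, X., and Huang, Z. (2026).
Few batches or little memory, but not both: Simultaneous space and adaptivity
constraints in stochastic bandits. arXiv:2603.13742.

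\bibitem[Jiang et~al.(2026)]{jiang2026}
Jiang, P., Tang, W., and Zhang, R. (2026).
Experimentation and commitment under reward shifts. arXiv:2607.23432.

\bibitem[Krishnamurthy et~al.(2023)]{krishnamurthy2023}
Krishnamurthy, S.~K., Zhan, R., Athey, S., and Brunskill, E. (2023).
Proportional response: Contextual bandits for simple and cumulative regret
minimization. arXiv:2307.02108.

\bibitem[Lai and Robbins(1985)]{lai1985}
Lai, T.~L. and Robbins, H. (1985).
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
Lattimore, T. and Szepesv\'ari, C. (2020).
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Ma et~al.(2026)]{ma2026}
Ma, W., Cai, T.~T., and Wei, Y. (2026).
Optimal regret--inference tradeoffs in bandits: A geometric characterization.
arXiv:2612.06557.

\bibitem[Mannor and Tsitsiklis(2004)]{mannor2004}
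Mannor, S. and Tsitsiklis, J.~N. (2004).
The sample complexity of exploration in the multi-armed bandit problem.
\emph{Journal of Machine Learning Research}, 5:623--648.

\bibitem[Simchi-Levi and Wang(2023)]{simchi2023}
Simchi-Levi, D. and Wang, C. (2023).
Multi-armed bandit experimental design: Online decision-making and adaptive
inference. In \emph{International Conference on Artificial Intelligence and
Statistics}.

\bibitem[Xu et~al.(2024)]{xu2024}
Xu, Z., Zhang, K., and Murphy, S.~A. (2024).
The fallacy of minimizing cumulative regret in the sequential task setting.
arXiv:2403.10946.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix $T$ and an algorithm. The law of the first arm $A_1$ does not depend on the
instance. Take any nonempty proper subset $B\subset\gA$ and, if necessary,
replace it by its complement so that $\sP(A_1\in B)\ge1/2$. Write $\sP_\theta$
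and $\E_\theta$ for probability and expectation under $P_{B,\theta}$.

\medskip\noindent\textbf{The median.}
Let $m$ be the largest integer with $\sP_0(N\ge m)\ge1/2$. Then $m\le T$, and
$m\ge1$ by the choice of $B$. By maximality, $\sP_0(N\le m)>1/2$. So for some
$W\in\{B,\gA\setminus B\}$,
\begin{equation}\label{eq:events}
\sP_0(N\ge m)\ge\frac12
\qquad\text{and}\qquad
\sP_0(N\le m,\ \hat A\in W)\ge\frac14 .
\end{equation}
Set $\theta=\pm1/(2\sqrt m)$, with the sign that makes the arms in $W$ wrong.

\medskip\noindent\textbf{The first $m$ coins.}
Generate the run from coins tossed in advance, as is standard
\citep[Section~4.6]{lattimore2020}. Let $Z_1,\dots,Z_T$ be independent signs,
with mean $0$ under $\sP_0$ and mean $\theta$ under $\sP_\theta$. The $k$-th pull
of $B$ returns $Z_k$ if its context is in $C$, and $-1$ otherwise. Let $U$
collect all other randomness: the contexts, the test context, and the random
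numbers used by the algorithm and for sampling arms. It is independent of the
coins and has the same law under both measures.

Given $(U,Z_1,\dots,Z_m)$, we can replay the run until it ends or asks for an
$(m+1)$-st pull of $B$. These variables therefore determine both events in
(\ref{eq:events}). Their likelihood ratio under $\sP_\theta$ against $\sP_0$ is
$\Lambda=\prod_{k=1}^m(1+\theta Z_k)$. By independence and Bernoulli's
inequality,
\[
\E_0[1/\Lambda]=(1-\theta^2)^{-m}\le(1-m\theta^2)^{-1}=\frac43 .
\]
For either event $E$ in (\ref{eq:events}), the Cauchy--Schwarz inequality now
gives
\[
\sP_0(E)^2\ \le\ \E_0[1/\Lambda]\ \E_0[\Lambda\mathbf 1_E]
\ \le\ \frac43\,\sP_\theta(E).
\]

\medskip\noindent\textbf{The product.}
Thus $\sP_\theta(N\ge m)\ge3/16$ and $\sP_\theta(\hat A\text{ is wrong})\ge3/64$.
By (\ref{eq:CR}) and (\ref{eq:SR}), the single instance $P_{B,\theta}\in\gP$ has
\[
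\E_\theta[\CR]\ge\frac{3}{64}\,m
\qquad\text{and}\qquad
\E_\theta[\SR]\ge\frac{3}{64}\cdot\frac{p}{2\sqrt m}.
\]
Hence $\E_\theta[\SR]\sqrt{\E_\theta[\CR]}\ge\frac p2\,(3/64)^{3/2}>p/200$.
\end{proof}

\begin{rmk}[Gaussian outcomes]\label{rmk:gauss}
In case (i), replace each entry of Table~\ref{tab:instance} by a unit-variance
Gaussian with the same mean. In case (ii), take $f^{(i)}(y_1,y_2)=y_i$ and
Gaussian outcomes with identity covariance, with mean $(-1,\theta)$ on $B$ and
$(0,0)$ off $B$. All mean rewards are unchanged, so (\ref{eq:CR}) and
(\ref{eq:SR}) still hold. Let $Z_k\sim\mathcal N(\theta,1)$ and put all other
noise in $U$. Then $\Lambda=\exp(\theta\sum_{k\le m}Z_k-m\theta^2/2)$ and
$\E_0[1/\Lambda]=e^{1/4}<4/3$, so the proof gives the same constant.
\end{rmk}

\section{Proof of Proposition \ref{prop:upper}}

\begin{proof}
Play one fixed arm in $B$ and one fixed arm outside $B$ as follows, once such
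arms are known. To find them, it suffices to try arms in a fixed order, because
an outcome is nonzero exactly when the arm lies in $B$. This search may pull $B$
more than once when $|\gA|>2$. We therefore fix an arm $a_0$ and take $\gP$,
here and in Theorem~\ref{thm:main}, to consist only of the instances with
$B\in\{\{a_0\},\gA\setminus\{a_0\}\}$. The lower bound is unaffected, since
Appendix~\ref{app:main} uses only one set and its complement.

Play $a_0$ first; its outcome reveals $B$. Then play in $B$ until $B$ has been
pulled $n$ times in total, and play outside $B$ afterwards. These policies ignore
the context, and each pull of $B$ costs at most $1$, so $\E[\CR]\le n$.

Let $S$ be the average of $Y_t\mathbf 1\{X_t\in C\}$ over the $n$ pulls of $B$.
It has mean $p\theta$ and variance at most $1/n$. Let $\hat\pi$ play in $B$
exactly when $x\in C$ and $S>0$. This policy is optimal off $C$. If it plays a
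wrong arm on $C$, then $\SR=p|\theta|\le|S-p\theta|$, and otherwise $\SR=0$.
Therefore $\E[\SR]\le\E|S-p\theta|\le1/\sqrt n$.
\end{proof}

\end{document}
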